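# On the step sizes which overcome false stationary points in quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A quasiconvex problem may have stationary points which are not global minimizers. We ask which step sizes carry the projected stochastic subgradient method past them. The feasible set is a convex body, the objective is Lipschitz and quasiconvex, and the steps $\gamma_k$ decrease to zero. The noise is centered and nondegenerate, has a density, and satisfies a Cheeger inequality. Let $\ell(h)$ be the distance needed to lower the objective by $h$ from points above a given nonoptimal level. We prove that the iterates reach this level almost surely if $\sum\gamma_k^2/\ell(\gamma_k)=\infty$. For Gaussian noise the test is sharp in the following sense. The best value found tends to the optimum on every uniformly pseudoconvex problem of order $m>1$ if and only if $\sum\gamma_k^{2-1/m}=\infty$, and on every quasiconvex problem if and only if $\sum\gamma_k^2=\infty$. For Gaussian noise and a small constant step we also bound the expected hitting time polynomially in the dimension.

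**Keywords** Quasiconvex programming · Higher-order pseudoconvexity · Stochastic subgradient method · Degenerate stationary points · Global convergence

**Mathematics Subject Classification** 90C26 · 26B25 · 62L20

## 1 Introduction

The subject of this article is the class of problems excluded by the theorem of Crouzeix and Ferland [5]. By that theorem, a differentiable quasiconvex function on an open convex set fails to be pseudoconvex exactly when it has a stationary point which is not a global minimizer. We call such points *false*. Ivanov [11] carried the theorem over to the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in S:=\{x\in X\mid g(x)\le 0\},\tag{P}$$

where $X\subseteq\mathbf R^n$ is open and convex and $g$ is a vector function. He also studied second-order pseudoconvex problems. These may have false stationary points, but the objective decreases quadratically from each of them.

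Such results matter because local methods stop at stationary points. We ask when a local method with noisy gradients finds the global minimum although false stationary points are present. We always assume:

**(A)** $S$ is compact and convex, with nonempty interior and diameter $R$. The function $f$ is nonconstant, quasiconvex and $L$-Lipschitz on $S$.

The set $S$ is convex if the constraints are quasiconvex, and also if (P) is strictly FJ pseudoconvex [11, Theorem 2.5]. The method is

$$y_{k+1}=x_k-\gamma_k(v_k+\xi_{k+1}),\qquad x_{k+1}=\Pi(y_{k+1}).\tag{1.1}$$

Here $x_0\in S$, $v_k$ is a subgradient at $x_k$, $\xi_{k+1}$ is a random error, and $\Pi$ is the projection onto $S$. The steps are positive and nonincreasing. With $f^*:=\min_S f$, we say that the method *solves* (P) if $\liminf f(x_k)=f^*$ almost surely.

Let $\ell_\eta(h)$ be the distance needed to lower $f$ by $h$ from points above the level $f^*+\eta$. Suppose that $\gamma_k\to0$ and that the noise satisfies condition (N) below, as Gaussian noise does. We prove that the method solves (P) if

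$$\sum_k\frac{\gamma_k^2}{\ell_\eta(\gamma_k)}=\infty\quad\text{for every }\eta.\tag{1.2}$$

Nothing is assumed about the stationary points, which may fill a set of positive measure. For Gaussian noise we prove converses, which give the following exact conditions.

| Class of problems satisfying (A) | All are solved if and only if |
|---|---|
| uniformly pseudoconvex of order $2$ | $\sum\gamma_k^{3/2}=\infty$ |
| uniformly pseudoconvex of order $m>1$ | $\sum\gamma_k^{2-1/m}=\infty$ |
| quasiconvex | $\sum\gamma_k^{2}=\infty$ |

For pseudoconvex problems, (1.2) reduces to the Robbins–Monro condition $\sum\gamma_k=\infty$ [18]. Thus the order of pseudoconvexity determines how fast the steps may decrease. For steps $k^{-a}$ the critical exponent is $m/(2m-1)$.

The closest earlier results are the following. Steepest descent on a quasiconvex function may converge to a false stationary point; see Kiwiel and Murty [14]. The usual remedy is to work with unit normals to the sublevel sets or with normalized gradients (Kiwiel [13], Hazan, Levy and Shalev-Shwartz [9], Hu, Yu and Li [10]). An unbiased estimate of a vanishing gradient does not supply such a normal. For the unnormalized stochastic method, Zhou et al. [21] prove global convergence under variational coherence, a condition which includes pseudoconvexity and excludes false stationary points. Davis et al. [6] prove stationarity of the limit points for tame functions.

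The avoidance theorems which began with Pemantle [15] (see Qiu et al. [16] for a recent one) need a direction of linear instability. They do not apply here, because the Hessian of a $C^2$ quasiconvex function vanishes at every false stationary point. Achour, Hryniewicz and Westdickenberg [1] treat a class of degenerate saddles of smooth gradient flows. Karatapanis [12] finds the critical step exponent for one degenerate point of power type on the line. Zhang, Liang and Charikar [20] bound hitting times of Langevin dynamics by an isoperimetric constant of the Gibbs measure, whereas we use isoperimetry of the noise. Hajek's theorem on simulated annealing [8] is an earlier exact series test of a similar kind.

We write $S_t:=\{x\in S\mid f(x)\le t\}$ and $s^\pm:=\max(\pm s,0)$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The parameter $\eta$ always lies in $(0,\max_Sf-f^*)$. *Gaussian noise* means independent standard normal vectors.

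Section 2 contains the sufficient conditions and the hitting time estimates. In Sect. 3 we construct problems for which the series test is also necessary, and we derive the characterizations.

## 2 Sufficient conditions

### 2.1 The descent radius

**Definition 2.1** For $0<h\le\eta$, the *descent radius* of (P) is

$$\ell_\eta(h):=\sup\{\operatorname{dist}(x,S_{f(x)-h})\mid x\in S,\ f(x)>f^*+\eta\}.$$

It is nondecreasing in $h$, and $h/L\le\ell_\eta(h)\le R$. In (1.2) we omit the finitely many terms with $\gamma_k>\eta$.

**Definition 2.2** The problem (P) is *uniformly pseudoconvex of order* $m\ge1$ if for every $\eta$ there is $c>0$ such that

$$x,y\in S,\quad f(y)\le f(x)-\eta\quad\Rightarrow\quad f(x+t(y-x))\le f(x)-ct^m\ \text{ for all }t\in[0,1].$$

This is a uniform version of the higher-order pseudoconvexity of Ginchev and Ivanov [7], whose case $m=2$ is used in [11]. It does not require any derivative to exist.

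**Proposition 2.1**

(a) *We have $\ell_\eta(h)\to0$ as $h\to0$ for every $\eta$ if and only if every local minimizer of* (P) *is global.*

(b) *If* (P) *is locally Lipschitz and KT pseudoconvex in the sense of* [11, Definition 2.7]*, then $\ell_\eta(h)=O(h)$.*

(c) *If* (P) *is uniformly pseudoconvex of order $m$, then $\ell_\eta(h)\le R(h/c)^{1/m}$.*

(d) *If $f$ is a polynomial of degree $d$, then* (P) *is uniformly pseudoconvex of order $d$, with $c=4^{-d}\eta$.*

*Proof* Let $x^*$ be a global minimizer.

Claim (a). A nonglobal local minimizer keeps $\ell_\eta$ away from zero for small $\eta$. Conversely, let $h_i\to0$, $f(x_i)>f^*+\eta$ and $f>f(x_i)-h_i$ on $S\cap B(x_i,\varepsilon)$. Then every limit point of $(x_i)$ is a nonglobal local minimizer.

Claim (b). The Clarke derivative $f^0(x;x^*-x)$ is negative and upper semicontinuous on the compact set $\{x\in S\mid f(x)\ge f^*+\eta/2\}$. So it is at most some $-c<0$ there. Hence $f(x+t(x^*-x))$ decreases at rate at least $c$ while it exceeds $f^*+\eta/2$.

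Claim (c). If $h\le c$, take $y=x^*$ and $t=(h/c)^{1/m}$. Otherwise use $\ell_\eta\le R$.

Claim (d). Let $f(y)\le f(x)-\eta$ and $0<t\le1$. Put $p(s)=f(x+s(y-x))$ and $h=p(0)-\min_{[0,t]}p$. By quasiconvexity, $|p-p(0)|\le h$ on $[0,t]$. Chebyshev's bound for the growth of a polynomial gives $\eta\le h(4/t)^d$. Quasiconvexity now yields $p(t)\le\max(p(0)-h,p(1))\le p(0)-\eta(t/4)^d$. □

Let $\partial f(x)$ be the convex hull of all limits of gradients $\nabla f(x_i)$ with $x_i\to x$ and $x_i\in\operatorname{int}S$. At interior points this is Clarke's generalized gradient. Claim (b) of the next lemma is a quantitative form of the argument of Crouzeix and Ferland; compare [14] and [11, Lemma 2.5].

**Lemma 2.1** *Let $x\in S$, $v\in\partial f(x)$ and $B(z,r)\subseteq S$.*

(a) *If $y\in S$, and either $f(y)<f(x)$ or $f(y)=f^*$, then $\langle v,x-y\rangle\ge0$.*

(b) *If $f<f(x)$ on $B(z,r)$, then $\langle v,x-z\rangle\ge r|v|$.*

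(c) *For all $y\in\mathbf R^n$ we have $|\Pi y-z|^2\le|y-z|^2-2r|y-\Pi y|$.*

*Proof* In (a) we have $f(y)\le f(x')$ for all $x'\in S$ near $x$. Hence $\langle\nabla f(x'),x'-y\rangle\ge0$ wherever the gradient exists, and we pass to limits and convex combinations. Applying (a) to all points of the ball gives (b). Likewise, $\langle y-\Pi y,\Pi y-z'\rangle\ge0$ for all $z'\in B(z,r)$. Therefore $\langle y-\Pi y,\Pi y-z\rangle\ge r|y-\Pi y|$, which gives (c). □

### 2.2 Global convergence

In (1.1) the vectors $x_k,v_k,\xi_k$ are adapted to a filtration $(\mathcal F_k)$. We write $E_k$ and $P_k$ for conditioning on $\mathcal F_k$. We require $v_k\in\partial f(x_k)$, with $v_k=\nabla f(x_k)$ at interior points of differentiability. The noise may depend on the past, subject to the following condition.

**(N)** There are constants $\sigma,\kappa>0$ such that, almost surely, the conditional law of $\xi=\xi_{k+1}$ given $\mathcal F_k$ has a density and mean zero, and

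$$E_k|\langle e,\xi\rangle|\ge\sigma,\qquad E_k|u(\xi)-\operatorname{med}u(\xi)|\le\kappa E_k|\nabla u(\xi)|\tag{2.1}$$

for every unit vector $e$ and every Lipschitz function $u$. Here med denotes a conditional median.

The second inequality is the Cheeger inequality. Every log-concave density satisfies it for some $\kappa$ [4]. So (N) covers Gaussian noise and noise uniform in a ball.

If $u$ is $1$-Lipschitz, then (2.1) shows that $G(t)=E_k(u(\xi)-\operatorname{med}u(\xi)-t)^+$ satisfies $G\le-\kappa G'$ for almost all $t>0$. Hence $|\xi_{k+1}|$ has uniformly exponential conditional tails.

Fix $\eta$ and a ball $B(z_0,r)\subseteq S_{f^*+\eta/2}$. In this subsection $c$ and $C$ denote positive constants which depend only on $n,L,R,r,\sigma,\kappa$. Put

$$\tau_k:=\inf\{j\ge k\mid f(x_j)\le f^*+\eta\},\qquad A_j:=|v_j|+\mathbf 1_{\{x_j\in\partial S\}},$$

$$\beta_j:=\gamma_j|v_j|+|y_{j+1}-x_{j+1}|,\qquad \alpha_j:=\beta_j+\gamma_jA_{j+1}.$$

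The number $\beta_j$ bounds the difference between a step of the method and the pure noise step $-\gamma_j\xi_{j+1}$. We first bound the sum of the $\alpha_j$ from above. We then bound it from below by counting crossings of level sets.

**Lemma 2.2** *If $\gamma_k\le c$, then $E_k\sum_{j=k}^{\tau_k-1}(\gamma_j^2+\alpha_j)\le C$.*

*Proof* Put $W(x)=\exp(-\lambda|x-z_0|^2/2)$ and let $k\le j<\tau_k$. Then $|x_j-z_0|\ge r$, so

$$E_j\langle x_j-z_0,v_j+\xi_{j+1}\rangle^2\ge\sigma^2r^2.$$

Choose a constant $\lambda$ such that $\lambda\sigma^2r^2\ge E_j|v_j+\xi_{j+1}|^2+2$ always holds. Taylor's formula and Lemma 2.1(b) give

$$E_jW(y_{j+1})\ge W(x_j)+\lambda W(x_j)(r\gamma_j|v_j|+\gamma_j^2)-C\gamma_j^3.$$

Let $d=|y_{j+1}-x_{j+1}|\le\gamma_j(L+|\xi_{j+1}|)$. Since $W\ge c$ on $S$, Lemma 2.1(c) gives

$$W(x_{j+1})-W(y_{j+1})\ge c\min(d,1)\ge c(d-d^3).$$

For small steps we obtain $E_jW(x_{j+1})\ge W(x_j)+c(\gamma_j^2+E_j\beta_j)$. As $0\le W\le1$, it follows that

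$$E_k\sum_{j=k}^{\tau_k-1}(\gamma_j^2+\beta_j)\le C.$$

If $x_j\in\partial S$ and $e$ is an outer unit normal there, then $d\ge\gamma_j\langle e,\xi_{j+1}\rangle^--\gamma_j|v_j|$. In this case $E_j\beta_j\ge\sigma\gamma_j/2$. Thus $\gamma_jA_j\le CE_j\beta_j$ in all cases. Finally, the steps are nonincreasing and $A_j\le L+1$, so

$$\sum_{j=k}^{\tau_k-1}\gamma_jA_{j+1}\le\sum_{j=k}^{\tau_k-1}\gamma_jA_j+(L+1)\gamma_k.\qquad\square$$

The next lemma is the central step. It is modelled on Tanaka's formula for local time [17, Chap. VI]. Convexity of the sublevel sets gives the curvature terms the right sign, and averaging over the levels turns the local times into gradients.

**Lemma 2.3** *Let $t_0>f^*$ be $\mathcal F_j$-measurable and let $h\ge\gamma_j$. Define*

$$\varphi(y):=\frac1h\int_{t_0}^{t_0+h}\operatorname{dist}(y,\mathbf R^n\setminus S_t)\,dt.$$

*Then $E_j\varphi(x_{j+1})\le\varphi(x_j)+CE_j\alpha_j$.*

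*Proof* Write $\gamma=\gamma_j$, $z=x_j-\gamma v_j$ and $Y=y_{j+1}=z-\gamma\xi_{j+1}$. The function $\varphi$ is $1$-Lipschitz and vanishes outside $\operatorname{int}S$. Hence $\varphi(x_{j+1})=\varphi(Y)$ and $\varphi(z)\le\varphi(x_j)+\gamma|v_j|$.

Fix $t\in[t_0,t_0+h]$. Let $\delta$ be the signed distance to $\partial S_t$, positive inside. It is concave and $1$-Lipschitz, and $\delta^+$ is the integrand of $\varphi$. Jensen's inequality gives $\delta(z)\ge E_j\delta(Y)$. Consequently

$$E_j\delta^+(Y)-\delta^+(z)\le\min\big(E_j\delta^+(Y),E_j\delta^-(Y)\big).$$

Put $p_t=P_j(Y\in S_t)$. If $p_t\le1/2$, then $0$ is a median of $\delta^+(Y)$, and (2.1) gives $E_j\delta^+(Y)\le\kappa\gamma p_t$. If $p_t\ge1/2$, the same argument gives $E_j\delta^-(Y)\le\kappa\gamma(1-p_t)$. Therefore

$$E_j\varphi(Y)-\varphi(z)\le\frac{\kappa\gamma}h\int_{t_0}^{t_0+h}\min(p_t,1-p_t)\,dt.\tag{2.2}$$

Let $F=f(\Pi Y)$. Then

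$$\min(p_t,1-p_t)\le\min\big(P_j(F\le t),P_j(F>t)\big)+P_j(Y\notin S).$$

The last term is at most $E_jA_{j+1}$. The integral of the first term on the right over all real $t$ equals $E_j|F-\operatorname{med}F|$. By (2.1) this is at most

$$\kappa\gamma E_j|\nabla(f\circ\Pi)(Y)|\le\kappa\gamma\max(1,L)E_jA_{j+1}.$$

Here we used that $Y$ has a density. Almost surely, either $Y\notin S$ and $x_{j+1}\in\partial S$, or $Y\in\operatorname{int}S$ and $v_{j+1}=\nabla f(Y)$. Since $\gamma\le h$, the right side of (2.2) is at most $C\gamma E_jA_{j+1}$. □

**Lemma 2.4** *There is a constant $\varepsilon>0$ with the following property. Let $h\le\eta/2$, $\ell_\eta(h)\le\rho\le r/2$ and $h\le\varepsilon\rho$. Let $I$ be an interval of integers $j\ge k$ on which $\gamma_j\le h$. Then*

$$E_k\sum_{j\in I,\ j<\tau_k}\frac{\gamma_j^2}\rho\le C\rho+CE_k\sum_{j\in I,\ j<\tau_k}\alpha_j.$$

*Proof* By monotone convergence we may take $I$ finite. We first attach a test function to each point $x\in S$ with $f(x)>f^*+\eta$.

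Put $t_0=f(x)-h$, and let $x'$ be the point of $S_{t_0}$ nearest to $x$. Then $|x'-x|\le\rho$ and $B(z_0,r)\subseteq S_{t_0}$. Define

$$w=x'+\frac{2\rho}r(z_0-x'),\qquad\Lambda=2+\frac{2R}r.$$

We have $|x-w|<\Lambda\rho$, and $B(w,2\rho)\subseteq S_{t_0}$ by convexity. The function $\varphi$ of Lemma 2.3 satisfies $\varphi(x)=0$, and $\varphi\ge\rho$ on $B(w,\rho)$. Hence $x$ belongs to the annulus

$$O=\{y\mid\rho<|y-w|<\Lambda\rho\}.$$

Choose a constant $\lambda$ such that $\lambda\sigma^2\ge E_j|\xi_{j+1}|^2+1$ always holds, and put

$$\psi(y)=\rho\left(e^{-\lambda|y-w|^2/(2\rho^2)}-e^{-\lambda\Lambda^2/2}\right),\qquad U=\psi-\varphi.$$

Then

$$U(x)\ge0,\qquad U\le\rho\ \text{ everywhere},\qquad U\le0\ \text{ outside }O.\tag{2.3}$$

Suppose that $x$ is $\mathcal F_j$-measurable, $j\in I$ and $x_j\in O$. By Taylor's formula,

$$E_j\psi(x_j-\gamma_j\xi_{j+1})\ge\psi(x_j)+c\gamma_j^2/\rho-C\gamma_j^3/\rho^2.$$

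For small $\varepsilon$ the last term is absorbed by the preceding one. Since $\psi$ is $C$-Lipschitz, replacing $x_j-\gamma_j\xi_{j+1}$ by $x_{j+1}$ costs at most $C\beta_j$. Together with Lemma 2.3 this gives

$$E_jU(x_{j+1})-U(x_j)\ge c\gamma_j^2/\rho-CE_j\alpha_j.\tag{2.4}$$

Now follow the iterates through the indices $j\in I$ with $j<\tau_k$. At the first index, construct $U$ and $O$ from the current iterate. Keep them until an iterate lies outside $O$, then construct them anew from that iterate, and so on. Let $U_j$ be the function in use at step $j$. It is $\mathcal F_j$-measurable and satisfies (2.4).

By (2.3), the increments $U_j(x_{j+1})-U_j(x_j)$ have a nonpositive sum over each completed stage. Their sum over the last stage is at most $\rho$. Summing (2.4) and taking expectations proves the claim. □

**Theorem 2.1** *Assume* (A) *and* (N)*. For every $\eta$ there are $\bar\gamma,C>0$, independent of $k$ and of the nonincreasing step sequence, such that $\gamma_k\le\bar\gamma$ implies*

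$$E_k\sum_{j=k}^{\tau_k-1}\frac{\gamma_j^2}{\ell_\eta(\gamma_j)}\le C.\tag{2.5}$$

*Proof* Take $\bar\gamma\le\eta/2$ small enough for Lemma 2.2, and put $M=\max(1,L/\varepsilon)$. For each $\rho\in\{2^i\mid i\in\mathbf Z\}$, the set

$$I_\rho=\{j\ge k\mid\rho/2<M\ell_\eta(\gamma_j)\le\rho\}$$

is an interval. Suppose that it is nonempty and $\rho\le r/2$, and let $h$ be its largest step. Then $\ell_\eta(h)\le\rho$ and $h\le L\ell_\eta(h)\le\varepsilon\rho$, so Lemma 2.4 applies. On $I_\rho$ we have $1/\ell_\eta(\gamma_j)\le2M/\rho$.

The dyadic numbers $\rho\le r/2$ have sum at most $r$. For all remaining indices, $1/\ell_\eta(\gamma_j)\le4M/r$. Hence the left side of (2.5) is at most

$$C+CE_k\sum_{j=k}^{\tau_k-1}(\gamma_j^2+\alpha_j),$$

and Lemma 2.2 completes the proof. □

**Theorem 2.2** *Assume* (A) *and* (N)*. Let the steps decrease to zero and satisfy* (1.2)*. Then:*

(a) *the method solves* (P)*;*

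(b) *if also $\sum\gamma_k^2<\infty$, then $x_k$ converges almost surely to a global minimizer;*

(c) *if also $\ell_\eta(\gamma_k)\log^2k\to0$ for every $\eta$, then $f(x_k)\to f^*$ almost surely.*

*Proof* Claim (a). By (2.5) and (1.2), $\tau_k$ is almost surely finite for all large $k$. Apply this to a sequence of values of $\eta$ tending to zero.

Claim (b). For every global minimizer $x^*$, Lemma 2.1(a) gives

$$E_k|x_{k+1}-x^*|^2\le|x_k-x^*|^2+C\gamma_k^2.$$

Hence $|x_k-x^*|$ converges almost surely [19]. This holds simultaneously for a countable dense set of minimizers, and therefore for all of them. By (a) some subsequence converges to a minimizer, so the whole sequence does.

Claim (c). Fix $\eta$ and $\delta>0$. For large $k$ put $l_k=\ell_\eta(\gamma_k)$ and $T_k=\sum_{j=k}^{\tau_k-1}\gamma_j^2$. By (2.5),

$$E_j\sum_{i=j}^{\tau_k-1}\gamma_i^2\le Cl_k\quad\text{for all }j\ge k.$$

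Expanding $T_k^p$ over ordered indices and conditioning successively, as in Khas'minskii's lemma, gives $ET_k^p\le p!\,(Cl_k)^p$. Thus

$$P(T_k>\sqrt{l_k})\le2e^{-c/\sqrt{l_k}}.\tag{2.6}$$

Let $D_j=\operatorname{dist}(x_j,S_{f^*+\eta})^2$. We have $|D_{j+1}-D_j|\le2R\gamma_j(L+|\xi_{j+1}|)$. For $k\le j<\tau_k$, apply Lemma 2.1(a) to the point of $S_{f^*+\eta}$ nearest to $x_j$. This gives $E_jD_{j+1}\le D_j+C\gamma_j^2$. By the exponential tails of the noise,

$$E_je^{\theta(D_{j+1}-D_j)}\le e^{C_1\theta^2\gamma_j^2}\qquad(1\le\theta\le c/\gamma_k)$$

with a constant $C_1$. The value $\theta=\delta/(2C_1\sqrt{l_k})$ is admissible for large $k$, because $\gamma_k\le Ll_k$. The maximal inequality for nonnegative supermartingales yields

$$P\Big(\max_{k\le j\le\tau_k}D_j>D_k+\delta,\ \ T_k\le\sqrt{l_k}\Big)\le e^{-\delta^2/(4C_1\sqrt{l_k})}.\tag{2.7}$$

The bounds (2.6) and (2.7) are summable in $k$. So, almost surely, $\max_{k\le j\le\tau_k}D_j\le D_k+\delta$ for all large $k$.

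Moreover $|x_k-x_{k-1}|\to0$ almost surely, since $|\xi_k|=O(\log k)$ and $\gamma_k\le Ll_k$. By (a) the iterates visit $S_{f^*+\eta}$ infinitely often. Applying the preceding bound at the first index of each excursion from this set, we obtain $\limsup D_k\le\delta$. Hence $\limsup f(x_k)\le f^*+\eta+L\sqrt\delta$. Let $\eta,\delta\to0$. □

### 2.3 Dependence on the dimension

The barrier functions used above give constants which grow exponentially with $n$. For Gaussian noise and a constant step this can be avoided at the cost of a logarithm.

We use two known facts about a normal law $\mu$ with covariance $s^2I$. Put $a=4n^{1/4}$.

- The $\mu$-surface area of every convex body $K$ is at most $a/s$ (Ball [3]). Hence the $t$-neighborhood of $K$ has measure at most $\mu(K)+at/s$.
- The law $\mu$ conditioned on a convex body satisfies the Cheeger inequality with $\kappa=Cs$, where $C$ is absolute (Bakry and Ledoux [2]).

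**Theorem 2.3** *There are absolute constants $c_0,C_0>0$ with the following property. Assume* (A) *with $L=1$. Let the noise be Gaussian, let $\gamma_k\equiv\gamma\le\eta$, and let $B(z_0,r)\subseteq S_{f^*+\eta}$ with $r\le\eta$. Put $\ell=\ell_\eta(\gamma)$, and suppose that*

$$n^2\ell\log(2n\ell/\gamma)\le c_0r.\tag{2.8}$$

*Then the first index $\tau$ with $f(x_\tau)\le f^*+3\eta$ satisfies*

$$E\tau\le C_0\,\frac{nR^2}r\,\frac{\ell}{\gamma^2}\,\log\frac{2n\ell}\gamma.$$

*Proof* In this proof all constants are absolute. Put $N=\lceil(8a\ell/\gamma)^2\rceil$ and $\rho=\gamma\sqrt N$. Since $\ell\ge\gamma$, we have $8a\ell\le\rho\le16a\ell$ and $\log N\le C\log(2n\ell/\gamma)$. For small $c_0$, condition (2.8) gives $2\sqrt n\rho\le r\le\eta$.

For $k<\tau$ define

$$B_k=\sum_{j=k}^{\min(k+N,\tau)-1}(\beta_j+\gamma|v_{j+1}|).$$

We claim that

$$\rho\le Ca\sqrt n\,\big(\log N\cdot E_kB_k+\rho P_k(\tau\le k+N)\big).\tag{2.9}$$

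Let $\mu_i$ be the normal law with mean $x_k$ and covariance $i\gamma^2I$.

*Case 1: $\mu_N(S)\le3/4$.* The point $x_k-\gamma(\xi_{k+1}+\dots+\xi_{k+N})$ has conditional law $\mu_N$. With probability at least $1/8$, its distance from $S$ exceeds $\rho/(8a)$. If $\tau>k+N$, this distance is at most $B_k$. Hence $E_kB_k+\rho P_k(\tau\le k+N)\ge\rho/(64a)$, which implies (2.9).

*Case 2: $\mu_N(S)>3/4$.* Let $t$ be the least level with $\mu_N(S_t)\ge1/2$. The ball $B(x_k,2\sqrt n\rho)$ has measure at least $3/4$, so it meets $S_t$. Therefore $t\ge f^*+2\eta$. By Definition 2.1, $S_t$ lies in the $\ell$-neighborhood of $S_{t-\gamma}$. Consequently

$$\mu_N(S_{t-\gamma})\ge3/8,\qquad\mu_N\{x\in S\mid f(x)\ge t\}\ge1/4.$$

If $1-1/(4\sqrt n)\le i/N\le1$, then Pinsker's inequality bounds the total variation distance between $\mu_i$ and $\mu_N$ by $1/8$. For such $i$, both sets have $\mu_i$-measure at least $1/8$.

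Let $F=\min(\max(f,t-\gamma),t)$. Put $G=|\nabla F|$ on $\operatorname{int}S$ and $G=0$ elsewhere. For $s>0$ write $Q_sG(y)=EG(y+\gamma\sqrt s\,\zeta)$ with $\zeta$ standard normal, and put $\Phi_M=\sum_{i=1}^MQ_iG$. The Cheeger inequality on $S$ gives $Q_iG(x_k)\ge c\gamma/\rho$ for the indices $i$ just described. Hence

$$\gamma\Phi_N(x_k)\ge c\rho/\sqrt n.\tag{2.10}$$

For all but countably many $t'$, the level set $\{f=t'\}$ lies in $\partial S_{t'}$. The coarea formula and Ball's bound therefore give $Q_sG\le a/\sqrt s$. Since $Q_i=Q_{i/2}Q_{i/2}$, the function $Q_iG$ has Lipschitz constant at most $2a/(\gamma i)$. Thus, for $M\le N$,

$$0\le\gamma\Phi_M\le2a\rho,\qquad\operatorname{Lip}(\gamma\Phi_M)\le Ca\log N.$$

We have $\Phi_M=Q_1(G+\Phi_{M-1})$, and $G(y_{j+1})\le|v_{j+1}|$ almost surely. It follows that

$$\gamma\Phi_M(x_j)\le E_j\big[\gamma\Phi_{M-1}(x_{j+1})+\gamma|v_{j+1}|+Ca\beta_j\log N\big].$$

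Iterate this with $M=k+N-j$ up to the time $\min(k+N,\tau)$. The terminal term vanishes unless $\tau<k+N$, and it is always at most $2a\rho$. With (2.10) we obtain (2.9).

Now fix an integer $J$. Let $\nu$ be the number of indices $k\in\{0,N,\dots,(J-1)N\}$ with $k<\tau$. By Lemma 2.1(b) and (c), for $j<\tau$,

$$E_j|x_{j+1}-z_0|^2\le|x_j-z_0|^2-2rE_j\beta_j+(n+1)\gamma^2.$$

So the expected sum of the $B_k$ over these indices is at most $\gamma+(R^2+(n+1)\rho^2E\nu)/r$. The events $\{k<\tau\le k+N\}$ are disjoint, and $\gamma\le\rho\le R^2/r$. Summing (2.9) gives

$$\rho E\nu\le Ca\sqrt n\,\log N\,\frac{R^2+n\rho^2E\nu}r.$$

Since $a\rho\le256\sqrt n\,\ell$, condition (2.8) allows us to absorb the last term into the left side. Finally,

$$E\min(\tau,JN)\le\frac{\rho^2E\nu}{\gamma^2}\le\frac{Cn\ell R^2\log N}{r\gamma^2},$$

and we let $J\to\infty$. □

For example, a quasiconvex polynomial of degree $d$ has $\ell\le4R(\gamma/\eta)^{1/d}$ by Proposition 2.1. For fixed $d$, $L=1$ and a suitable step, the expected hitting time is then polynomial in $n$ and $R/r$.

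## 3 Necessary conditions

In this section the noise is Gaussian and the steps decrease to zero.

### 3.1 A problem for which the series test is exact

The function constructed below rises by $h_i$ across a thin wall in every interval of length $2^{-i}$, for every large $i$. A wall higher than the current step is hard to cross upwards, and the iterates must diffuse from one such wall to the next.

**Theorem 3.1** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$. Suppose that $\omega(h)/h^\theta$ is nonincreasing for some $\theta\in(0,1)$. In every dimension there is a problem satisfying* (A)*, with $f\in C^1$ and $\ell_\eta(h)=O(\omega(h))$ for every $\eta$, which has the following property. For every step sequence and every initial point, the method solves the problem if and only if*

$$\sum_k\gamma_k^2/\omega(\gamma_k)=\infty.\tag{3.1}$$

*If $\omega(h)=h^{1/m}$ with $m>1$, then the problem is uniformly pseudoconvex of order $m$, and $f\in C^s$ for every integer $s<m$.*

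*Proof* *Step 1: the function.* Put $r_i=2^{-i}$. The function $\omega$ is continuous, so for large $i$ we can choose $h_i$ with $\omega(h_i)=r_i$. Then $h_{i+1}\le2^{-1/\theta}h_i$, and the ratios $h_i/r_i$ decrease geometrically.

Let $b_i$ be the power of two in $(1/(2i^2),1/i^2]$, and put $E_i=r_i\mathbf Z+[0,b_ir_i]$. Fix a smooth function $\chi\ge0$ with support in $(0,1)$ and integral $1$. Define

$$u_i(x)=\frac{h_i}{b_ir_i}\sum_{p\in\mathbf Z}\chi\Big(\frac{x-pr_i}{b_ir_i}\Big),\qquad u=\sum_{i\ge i_0}u_i,\qquad F(x)=\int_0^xu.$$

The series converges uniformly. Choose $i_0$ so large that $u\le1$ and $\sum_{i\ge i_0}b_i\le1/2$. We take $S=[-B,B]^n$ and $f(x)=F(x^1)$, where $x^1$ is the first coordinate. The number $B$ is chosen in Step 4 and depends only on $\omega$.

The function $F$ increases by at least $h_i$ over every interval of length $r_i$. So it is strictly increasing. For small $h\in(h_{i+1},h_i]$ we obtain $\ell_\eta(h)\le r_i\le2\omega(h)$. By Theorem 2.2, condition (3.1) is sufficient.

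If $\omega(h)=h^{1/m}$, then $h_i=r_i^m$. Hence $F$ increases by at least $ct^m$ over every interval of length $t\le2B$. Since $F$ is $1$-Lipschitz, Definition 2.2 holds. The derivative of $u_i$ of order $s-1$ is $O(i^{2s}r_i^{m-s})$, which gives the stated smoothness.

*Step 2: functions which measure progress.* For $j\ge i_0$, the function $\tilde u_j=\sum_{i\ge j}u_i$ has period $r_j$. Its integral $m_j$ over one period satisfies $h_j\le m_j\le Ch_j$.

Call the dyadic intervals of length $2r_j$ *cells*. Let $H_j$ be the union of those $E_i$, $i\ge i_0$, for which $b_ir_i\ge2r_j$. This set is a union of cells. It has period $1$ and increases with $j$, and $\delta_j:=|H_j\cap[0,1]|\le1/2$. Every other $E_i$ with $i<j$ lies in left halves of cells. Thus $u=\tilde u_j$ on the right half of every cell not contained in $H_j$.

On each such right half, with local coordinate $t\in[0,r_j]$, put

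$$w_j(t)=c_j\,\frac{\min(t,r_j-t)}{r_j}\Big(1+\frac1{m_j}\int_0^t\tilde u_j\Big).$$

Here $c_j\in[4,8]$ is chosen so that $w_j$ has integral $2r_j$ over this half. Put $w_j=0$ elsewhere, and let $V_j(x)=\int_0^xw_j$. Then $w_j$ is Lipschitz, $0\le w_j\le8$, and

$$V_j''\ge\frac{w_ju}{2m_j}-\frac{16}{r_j}\quad\text{almost everywhere}.\tag{3.2}$$

The function $V_j$ agrees with $\int_0^x\mathbf 1_{\mathbf R\setminus H_j}$ at the endpoints of cells, so the two differ by at most $2r_j$ everywhere. It follows that

$$V_j(x)\le x^+-\tfrac12x^-+3,\tag{3.3}$$

$$V_{j'}(x)\ge V_j(x)-4r_j-(1+x^+)(\delta_{j'}-\delta_j)\qquad(j'>j).\tag{3.4}$$

*Step 3: one iteration.* Suppose that the series (3.1) converges. Then also $\sum\gamma_k^2<\infty$. For a standard normal variable $\zeta$ put $\Gamma(s)=E(\zeta-|s|)^+$, so that $\int\Gamma=1/2$. Let $j(k)$ be the least $j\ge i_0$ with

$$2m_j\le\Gamma(2)\gamma_k.\tag{3.5}$$

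This index is nondecreasing and tends to infinity. Choose $k_0\ge1$ such that $j(k_0)>i_0$ and the tails from $k_0$ of both series are at most $1$. For $k\ge k_0$, minimality gives $\gamma_k\le Ch_{j(k)-1}$, and hence

$$\omega(\gamma_k)\le Cr_{j(k)}.\tag{3.6}$$

Consider the recursion without projection,

$$Z_k=X_k-\gamma_ku(X_k),\qquad X_{k+1}=Z_k-\gamma_k\xi^1_{k+1},$$

started at a fixed point $X_{k_0}\in[0,1]$. Let $k>k_0$, and write $j=j(k)$, $\gamma=\gamma_k$ and $q=w_ju\ge0$. Since $V_j''\ge-16/r_j$,

$$V_j(Z_k)\ge V_j(X_k)-\gamma q(X_k)-8\gamma^2/r_j.\tag{3.7}$$

Taylor's formula gives

$$EV_j(z-\gamma\zeta)-V_j(z)=\gamma^2\int V_j''(z+\gamma s)\Gamma(s)\,ds.$$

Using (3.2) and $|Z_k-X_k|\le\gamma$, we obtain

$$E_kV_j(X_{k+1})\ge V_j(Z_k)+\frac{\gamma\Gamma(2)}{2m_j}\int_{X_k-\gamma}^{X_k+\gamma}q(z)\,dz-\frac{8\gamma^2}{r_j}.\tag{3.8}$$

Every normal density $p$ with standard deviation at least $\gamma$ satisfies

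$$\int_{-\gamma}^{\gamma}p(z+t)\,dt\ge2e^{-1/2}\gamma p(z)\ge\gamma p(z).$$

The density of $X_k$ is a mixture of such densities, because $\gamma_{k-1}\ge\gamma$. By Fubini's theorem, the integral in (3.8) has expectation at least $\gamma Eq(X_k)$. In view of (3.5), the middle term of (3.8) compensates in expectation for the term $\gamma q(X_k)$ in (3.7). With (3.6) we get

$$EV_{j(k)}(X_{k+1})\ge EV_{j(k)}(X_k)-C\gamma_k^2/\omega(\gamma_k).\tag{3.9}$$

*Step 4: the total progress is bounded.* Write $X_k=X_{k_0}+M_k-D_k$, where $M_k$ is the noise martingale and $D_k=\sum_{i=k_0}^{k-1}\gamma_iu(X_i)$ is nondecreasing. Then $EM_k^2\le1$ and $EX_k^+\le2$.

The bound $|V_j(x)|\le8|x|$ controls $EV_{j(k)}(X_k)$ at $k=k_0+1$. Sum (3.9), and use (3.4) whenever $j(k)$ changes. These changes cost at most $4\sum r_j+3/2$ in total. Hence $EV_{j(k)}(X_k)\ge-C$ for all $k>k_0$. By (3.3), $EX_k^-\le C$. Therefore $E\lim D_k\le C_1$, where $C_1$ depends neither on the steps nor on $X_{k_0}$.

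By the inequalities of Markov and Kolmogorov, with probability at least $1/2$ we have both $\lim D_k\le4C_1$ and $\sup|M_k|\le2$. On this event all $X_k$ lie in $[-2-4C_1,3]$. Take $B=4C_1+4$.

In the method (1.1), the event $x^1_{k_0}\in[0,1]$ has positive probability for every initial point. The projection onto the cube acts on each coordinate separately, so $x_k^1$ follows the recursion of Step 3 as long as the latter stays in $[-B,B]$. Thus, with positive probability, $f(x_k)\ge F(-B+2)>f^*$ for all $k\ge k_0$. □

### 3.2 Characterizations

**Theorem 3.2** *Let the noise be Gaussian, let the steps decrease to zero, and let $m>1$. The method solves every problem which satisfies* (A) *and is uniformly pseudoconvex of order $m$ if and only if $\sum\gamma_k^{2-1/m}=\infty$.*

*Proof* Sufficiency follows from Proposition 2.1(c) and Theorem 2.2. Necessity follows from Theorem 3.1 with $\omega(h)=h^{1/m}$. □

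**Corollary 3.1** *Let the noise be Gaussian, $m>1$ and $\gamma_k=(k+1)^{-a}$. If $0<a\le m/(2m-1)$, then $f(x_k)\to f^*$ almost surely on every problem which satisfies* (A) *and is uniformly pseudoconvex of order $m$. One such problem is not solved for any $a>m/(2m-1)$.*

*Proof* Apply Theorem 2.2(c) and Theorem 3.1. □

These conditions are necessary for the class as a whole. An individual problem may be solved with faster decreasing steps, and we do not claim that (1.2) is necessary for each problem. The next characterization does concern an individual problem.

**Theorem 3.3** *Assume* (A)*, and let the noise be Gaussian. The following statements are equivalent:*

(a) *every local minimizer of* (P) *is global;*

(b) *the method solves* (P) *for some nonincreasing steps with $\sum\gamma_k^2<\infty$;*

(c) *for some such steps, the iterates converge almost surely to a global minimizer from every initial point.*

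*Proof* Suppose that (a) holds, and let $\eta_i$ decrease to zero. By Proposition 2.1(a) there are decreasing numbers $h_i$ with $h_i^2\le2^{-i}$ and $\ell_{\eta_i}(h_i)\le2^{-i}$. Use the step $h_i$ for $\lceil2^{-i}/h_i^2\rceil$ consecutive iterations. Then $\sum\gamma_k^2\le\sum2^{1-i}<\infty$. The radius $\ell_\eta$ is nonincreasing in $\eta$, so each group with $\eta_i\le\eta$ contributes at least $1$ to the series (1.2). Theorem 2.2(b) gives (c), and (c) implies (b).

Now let $x$ be a nonglobal local minimizer, and let $\sum\gamma_k^2<\infty$. Choose a ball $K\subseteq S$ on which $f<f(x)$. For small $t>0$, quasiconvexity and local minimality give $f=f(x)$ on the ball $(1-t)x+tK$. Denote this ball by $B(z,3\rho)$.

For every $k\ge1$, the event $x_k\in B(z,\rho)$ has positive probability. For large $k$, Kolmogorov's inequality shows that all partial sums of $\sum_{j\ge k}\gamma_j\xi_{j+1}$ have norm at most $\rho$ with probability at least $1/2$. These two events are independent. When both occur, the iterates remain forever in $B(z,2\rho)$, where the gradient vanishes. So (b) fails. □

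**Corollary 3.2** *Let the noise be Gaussian and let the steps decrease to zero. The method solves every problem satisfying* (A) *if and only if $\sum\gamma_k^2=\infty$.*

*Proof* Sufficiency follows from Theorem 2.2 and the bound $\ell_\eta\le R$. For necessity, apply Theorem 3.3 to $f(x)=\min(x^1,0)$ on $[-1,1]^n$. □
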